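# Exponential Error Amplification Is Unavoidable in Learning MDP Homomorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

An MDP homomorphism can be learned from experience by repeatedly refining a partition of the state-action space and training a classifier on its blocks. Each classifier labels the data of the next one, and errors have been observed to grow exponentially with the number $H$ of refinement steps. We prove that, under the Learning With Errors assumption, no efficient algorithm escapes this cost. The result holds for deterministic MDPs in which random exploration covers every policy and each time step has only two blocks, separated by a hyperplane with a margin. If all parameters are polynomial in $n$, then $n^{O(1)}$ independent transitions suffice with unlimited computation, but polynomial-time learners need $n^{\Theta(H)}$. Partition iteration with a perceptron attains this bound. Efficient agents that choose their own actions over whole episodes still need $n^{\Omega(\sqrt H)}$ episodes. With more blocks in the first two steps, the same bounds hold for finding a near-optimal policy.

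## 1 Introduction

A task with an enormous number of states often has a small description. A robot that stacks objects needs to know whether an action picks an object up, places it or does nothing, and it can ignore most other details. MDP homomorphisms [15] make this precise by grouping state-action pairs into blocks with the same behavior. Given the blocks, an agent can plan in a small abstract MDP and reuse it in later tasks.

Biza and Platt [2] proposed to find the blocks by supervised learning. Their Online Partition Iteration first separates pairs by reward. It then trains a classifier, uses it to list the blocks available in each next state, and splits the partition according to these lists. They identify the main weakness of the method: a single wrong prediction corrupts a list, and corrupted lists become training labels. In their experiments, the error grew exponentially with the number of refinement steps.

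One might expect a better algorithm to remove this weakness. Suppose that transitions are deterministic, exploration is easy, and the blocks are linearly separable in known features. Then the environment has no noise, and every refinement step is an easy classification problem once the previous one is solved. This paper shows that the exponential cost remains. We make the following contributions:

**#1:** We determine the cost of learning the minimal homomorphism from independent transitions, which is the data model analyzed in [2]. Under the Learning With Errors (LWE) assumption, polynomial-time learners need $\Omega(n^{H-8})$ transitions for every fixed odd horizon $H\ge5$ (Theorem 1 and Corollary 1). A layered version of partition iteration uses $n^{O(H)}$, so it is optimal up to the constant in the exponent. The barrier is computational, since exhaustive search needs only $n^{O(1)}$ transitions (Proposition 1).

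**#2:** We show that interaction does not make the problem polynomial. An efficient agent that plays complete episodes with adaptively chosen actions needs $\Omega(n^{\sqrt H-9})$ of them. With fewer, it cannot even tell which actions of an initial state are equivalent.

**#3:** We extend both lower bounds from finding the abstraction to finding a near-optimal policy (Theorem 2).

## 2 Background

### 2.1 Reinforcement learning

We consider deterministic MDPs with layers of states $S_0,\dots,S_{H-1}$, a finite action set $A$ and a random initial state in $S_0$. Action $a$ in state $s\in S_h$ earns $R(s,a)\in[0,1]$. It leads to $P(s,a)\in S_{h+1}$, or ends the episode if $h=H-1$. States are fully observed bit strings. Let $\mu_h$ be the distribution of the state-action pair in layer $h$ under the *uniform policy*, which picks every action uniformly at random.

**Definition 1.** An MDP is *$C$-covered* if every policy visits every pair $(s,a)$ of every layer $h$ with probability at most $C\mu_h(s,a)$.

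This is all-policy concentrability [4] for random exploration. A learner obtains *samples* in one of two ways.

- In the *transition model*, it names a layer $h$ and receives an independent tuple $(s,a,R(s,a),P(s,a))$ with $(s,a)\sim\mu_h$.
- In the *episodic model*, it receives a fresh initial state and plays an episode, choosing actions in any way it likes.

One episode can simulate one transition.

### 2.2 Abstraction with MDP homomorphisms

**Definition 2.** The *behavior* of a pair is defined recursively by
$$B(s,a)=\big(R(s,a),\ \{B(P(s,a),a'):a'\in A\}\big),$$
where the set is empty in the last layer. A *block* is the set of all pairs with a given behavior.

By backward induction, the blocks form the coarsest reward respecting partition with the stochastic substitution property. Its quotient is the minimal homomorphic image of the MDP [15].

**Definition 3.** Let $\phi(s,a)\in\mathbb R^d$ be known features of norm at most one. An MDP is *$(N,\gamma)$-separable* if its rewards come from a known set of at most $N$ numbers, each layer has at most $N$ blocks, and the blocks $b$ of each layer have vectors $\theta_b$ with $\sum_b\|\theta_b\|^2\le1$ and
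$$\langle\theta_{B(s,a)}-\theta_b,\phi(s,a)\rangle\ge\gamma\quad\text{for all } b\ne B(s,a).$$

A learner outputs a classifier $\hat B$ of any form, storing each behavior as a reward and a list of pointers into the next layer. The classifier has *error at most $\varepsilon$* if $\mu_h(\hat B\neq B)\le\varepsilon$ for every $h$. Running time includes the time to evaluate the output. Our lower bound only tests whether two predictions are equal, so it also applies if the blocks may be renamed.

### 2.3 Learning With Errors

Let $q\ge5$ be odd, and represent $\mathbb Z_q$ by the integers in $(-q/2,q/2)$. An *LWE sample* for a secret $k\in\{\pm1\}^n$ is a pair $(z,y)$, where $z$ is uniform in $\mathbb Z_q^n$ and $y=\langle k,z\rangle+e \bmod q$. The noise $e$ has a fixed, efficiently samplable distribution on integers with $|e|\le q/8$. Let $\mathrm{Adv}(\tau)$ be the largest advantage with which a circuit of size $\tau$ distinguishes independent LWE samples for a uniform secret from uniform pairs.

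**Assumption (LWE).** For some $q=n^{O(1)}$ and some such noise distribution, $\mathrm{Adv}(\tau)=n^{-\omega(1)}$ whenever $\tau=n^{O(1)}$.

This is the binary-secret form of Regev's assumption [16], with the Gaussian tails cut off. It follows from the usual form with polynomial modulus [3, 14].

## 3 Related Work

Givan et al. [9] and Ravindran [15] minimize a fully specified MDP by partition refinement. Wolfe and Barto [22] and Biza and Platt [2] learn homomorphisms from experience. The guarantee in [2] is asymptotic and concerns nearest neighbor classifiers. Van der Pol et al. [20] and Rezaei-Shoshtari et al. [17] train the abstraction and the abstract model jointly. Our lower bounds apply to any efficient method of these kinds.

Error amplification is a known statistical obstacle in offline reinforcement learning [21], including under concentrability [7, 11]. The constructions in [7, 11] hide latent state types among randomly labeled states, a device that we also use. In our problem, however, polynomially many samples suffice. Kane et al. [12] prove a computational-statistical gap for deterministic MDPs with linear optimal values, without a coverage assumption. Gaps between the sample complexities of efficient and inefficient learners go back to Decatur et al. [5].

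The closest results separate reinforcement learning from supervised learning by cryptographic means. Golowich et al. [10] show that exploration in Block MDPs is harder than regression. Rohatgi and Foster [18] combine lattice hardness for halfspaces with a hybrid argument to show that exploration is hard in low-rank MDPs. In both works the task is to explore a stochastic environment. Indeed, [10] explains that Block MDPs reduce to regression if the data cover all policies or if the dynamics are deterministic. For homomorphisms, we prove hardness under both conditions at once, with a tight dependence on the horizon in the transition model.

We borrow three further ideas. Degree-two threshold functions were used to express lattice decryption by Klivans and Sherstov [13], and later in [6, 19]. Auer et al. [1] derived hardness from labels that only say whether a collection contains a positive example. Removing a chain of keys from last to first is familiar from leveled homomorphic encryption [8]. The new part is an exactly homomorphic MDP that carries such a chain while random exploration covers every policy.

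## 4 Methods

Subsection 4.1 describes the two learners behind our upper bounds. The remaining subsections construct the hard MDPs.

### 4.1 Partitioning algorithms

**Exhaustive search.** A *hypothesis* has two components in each layer. The first is a linear classifier with $N$ labels, whose weights are multiples of $\gamma/(4\sqrt d)$ in $[-1,1]$. The second is a table that gives each label a reward and a set of next-layer labels, empty in the last layer. Unfolding the tables turns labels into behaviors.

A hypothesis *explains* $(s,a,r,s')$ if the table entry for the label of $(s,a)$ consists of $r$ and the set of labels of the pairs $(s',a')$. The learner returns any hypothesis that explains all of its samples.

**Layered partition iteration.** This is the method of [2] with a separate sample for each layer. For $h=H-1,\dots,0$:

1. Draw $m_h$ transitions $(s,a,r,s')$ from layer $h$.
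2. Label each of them with $(r,\{\hat B(s',a'):a'\in A\})$.
3. Run the multiclass perceptron on a prefix whose length is uniform in $\{0,\dots,m_h-1\}$. Use the result as $\hat B$ in layer $h$.

The perceptron keeps a vector, initially zero, for each label seen so far, and predicts the label with the highest score. After a mistake it adds $\phi(s,a)$ to the vector of the correct label and subtracts it from that of the predicted label. The first example only introduces its label.

### 4.2 Tokens and menus

Fix $n\ge200$, an odd horizon $H=2T+1$ with $5\le H\le n$, and $A=\{0,\dots,16n^{10}-1\}$.

A *token* is a triple $x=(z,y,i)\in\mathbb Z_q^n\times\mathbb Z_q\times[n^8]$. A *key* is a pair $(k,j)\in\{\pm1\}^n\times[n^8]$. Put $v=y-\langle k,z\rangle$, computed over the integers. The token is *special* if
$$i=j\quad\text{and}\quad q/4<v<3q/4 .$$

A *menu* has one token for each action. It is drawn in one of two ways, according to a binary *flag*.

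- A *dormant* menu (flag 0) consists of independent LWE samples for $k$, each with an independent uniform $i$.
- A *live* menu (flag 1) consists of independent uniform tokens, conditioned on containing both a special and a non-special token.

The basic idea is to let a special token lead to a live menu under the next key, and any other token to a dormant one. The labels of each classification problem are then encrypted under the solution of the next problem. The last key is safe if its special tokens are too rare to appear in the data.

Coverage makes this difficult. Those tokens must be rare under *every* policy, including one that knows the keys and always chooses a special token. The environment has to stop this policy without revealing which tokens were special. The next subsection gives it the means to do so.

### 4.3 The hard MDP

*Round* $t\in[T]$ consists of layers $2t-1$ and $2t$. Each round has an independent uniform key $(k_t,j_t)$, and $\chi_t(x)\in\{0,1\}$ indicates whether $x$ is special for that key. The MDP also depends on a *balanced* function $f:A\to\{0,1\}$, meaning one that takes both values equally often.

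Each layer has a *rest bit* $\rho_h$, equal to 0 for odd $h$ and 1 for even $h$. We give a *bit* to every state-action pair and to every state outside layer 0. These bits will obey two rules.

- **(B1)** The bit of a pair equals the bit of its next state. In the last layer, it is the reward. All other rewards are zero.
- **(B2)** If a state in layer $h\ge1$ has bit $\rho_h$, then so do all its actions. Otherwise both bits occur among its actions.

So state bits are computed from action bits by OR in odd layers and by AND in even layers.

The initial state contains three pieces of random data. The *tape* holds an independently drawn live menu and dormant menu for each round, and it stays fixed during the episode. The *start layer* $\sigma\in\{1,\dots,2T,\infty\}$ says when the first menu appears. The *word* $\omega$, over the letters $\{*,0,1\}$, controls the later flags and is empty if $\sigma=\infty$. The pair $(\sigma,\omega)$ is independent of the tape. Given these data, all transitions are deterministic. There are four kinds of states.

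**Entry states.** If $\sigma=1$, the episode begins in an entry state. Its action $a$ has bit $f(a)$.

**Plain states.** A plain state records $(h,b,\sigma,\omega)$, where $b$ is its bit and $h<\sigma$ is its layer. If $b=\rho_h$, all actions have bit $b$. Otherwise action $a$ has bit $a\bmod2$. If $\sigma>1$, the episode begins in a plain state with $b=0$.

From an entry or plain state in layer $h$, an action with bit $g$ leads to the plain state with bit $g$ if $\sigma>h+1$. If $\sigma=h+1$, it leads to the menu state with flag $g\oplus\rho_{h+1}$ and word $\omega$.

**Menu states.** A menu state records its layer $h$, a flag $\ell$ and a word. Its bit is $\rho_h\oplus\ell$. It offers the tape's menu $(x_a)_{a\in A}$ with flag $\ell$ for the current round $t$. Action $a$ has bit $\rho_h\oplus u$, where $u=\chi_t(x_a)$.

The first letter of the word is then removed and determines the next flag:
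$$\ell'=\begin{cases}u&\text{if the letter is $*$ or the word is empty,}\\ \text{the letter}&\text{if it is 0 or 1.}\end{cases}$$
We call $w=u\oplus\ell'$ the *switch*. The next menu state has flag $\ell'$ and the remaining word. It lies in the layer of round $t+1$ whose rest bit is $\rho_h\oplus w$. Its bit is therefore $\rho_h\oplus w\oplus\ell'=\rho_h\oplus u$, the bit of the chosen action. Thus the environment can impose either flag without changing any bit, by choosing where the next menu appears.

**Relay states.** These fill the layers between consecutive menu states (at most two), and any layer left after the menu of round $T$. A relay state records its layer $h$, the preceding menu state and the action chosen there. It has the bit of that action. Its action 0, the *exit*, has bit $\rho_h$ and leads to a plain state with that bit and $\sigma=\infty$. All other actions keep the bit and continue toward the next menu state.

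**Encoding.** The *display* of a state consists of its kind and layer, together with:

- the bit, for a plain state;
- the menu, for a menu state;
- the chosen token and the layer of its menu, for a relay state.

All recorded data, including the tape, are mapped to a *name* by a uniformly random injection into strings of polynomial length. The agent observes the display and the name. Names are distinct, so this is a fully observed deterministic MDP. We keep only reachable states.

### 4.4 Choosing the start layer and the word

Let $L=1$ in the transition model and $L=\lceil\sqrt H\rceil$ in the episodic model. The probabilities $\alpha_h=\Pr[\sigma=h]$ are
$$\alpha_1=\tfrac12,\qquad \alpha_h=\frac{n^{-\lfloor h/L\rfloor}}{4H}\quad(2\le h\le2T),$$
and $\alpha_\infty\ge1/4$ is the remainder. For $1\le h\le 2T$,
$$\Pr[h-6L<\sigma<\infty]\ \le\ n^{6-\lfloor h/L\rfloor}\ \le\ 4Hn^6\alpha_h. \tag{1}$$
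Indeed, the values $\sigma\ge2$ contribute at most a quarter of the middle expression. The value $\sigma=1$ contributes only if $h\le 6L$, when that expression is at least one.

Given $\sigma=h$, the word is drawn from a distribution $\nu_h$.

**Episodic model.** We take $\nu_h$ uniform on the $2L$ words
$$*^r0\quad\text{and}\quad *^r1*^{L-1}0,\qquad 0\le r<L.$$

**Transition model.** We use the words $0$, $*0$ and $1{*}0$. Under the uniform policy, let $\beta_h$ be the probability that $\sigma=h$ and the first menu is live. Let $\xi_h$ be the probability that $\sigma<h$ and the state in layer $h$ is a live menu state with word $0$. Since $\xi_h$ is determined by $\nu_1,\dots,\nu_{h-1}$, we can define recursively
$$\nu_h(1{*}0)=\frac13,\qquad \nu_h(0)=\frac13-\frac{\xi_h}{\beta_h},\qquad \nu_h(*0)=\frac13+\frac{\xi_h}{\beta_h}. \tag{2}$$

In both models, the set of words contains the word $0$ and is closed under nonempty suffixes. Every word ends in 0 and has length at most $3L$. Consequently:

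- **(W)** A live menu state has a nonempty word. A menu state in layer $h$ has a nonempty word only if $h-6L<\sigma\le h$.

We write $\mathcal M_f$ for the resulting distribution over MDPs. Its randomness consists of the keys and the names.

## 5 Proof of Correctness

We first analyze the two learners. The tools are standard, and the bounds provide the benchmarks for our main theorem.

**Proposition 1.** *Consider an $(N,\gamma)$-separable, $C$-covered MDP.*

*(a) Exhaustive search has error at most $\varepsilon$ with probability $1-\delta$, using $\frac{CH}{\varepsilon}(\Lambda+\ln\frac H\delta)$ transitions per layer, where $\Lambda=O(HN(N+d\log(2d/\gamma)))$.*

*(b) Layered partition iteration has the same guarantee with $m_h=\lceil1/\varepsilon\rceil K^{h+1}$, where $K=\lceil2|A|H(1+2/\gamma^2)/\delta\rceil$. Its running time is polynomial in the sample size and the other parameters.*

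*(c) A classifier with error at most $\varepsilon$ yields a policy with suboptimality at most $CH^2\varepsilon$.*

*Proof.* (a) There are at most $e^\Lambda$ hypotheses. Rounding the true vectors changes each score by at most $\gamma/4$, so some hypothesis explains every transition. By a union bound, with probability $1-\delta$ the returned hypothesis leaves $\mu_h$-mass at most $\varepsilon/(CH)$ unexplained in each layer.

If a misclassified pair has an explained transition, then it is not in the last layer and its next state has a misclassified action. Consider the policy that acts uniformly through layer $h$ and afterwards picks a misclassified action whenever one exists. If its pair in layer $h$ is misclassified, it must meet an unexplained transition. By coverage, this has probability at most $H\cdot C\cdot\varepsilon/(CH)=\varepsilon$.

(b) First suppose that every perceptron receives the true labels. Its vectors sum to zero, so the predicted label scores at least as high as the correct one, even if the latter is new. Each update thus increases the total squared norm by at most 2, and the inner product with $(\theta_b)_b$ by at least $\gamma$. Hence there are at most $M=1+2/\gamma^2$ mistakes, and the expected error after a random prefix is at most $M/m_h$.

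The next state of a layer-$h$ sample, paired with a uniform action, has distribution $\mu_{h+1}$. So the probability that the classifier of layer $h+1$ errs on some action of some sampled next state is at most $m_h|A|M/m_{h+1}\le\delta/(2H)$. If this happens in no layer, the actual run coincides with the run on true labels. In the latter run, Markov's inequality bounds the probability of an error above $\varepsilon$ by $\sum_hM/(m_h\varepsilon)\le\delta/2$.

(c) Define $V(r,\Sigma)=r+\max_{b\in\Sigma}V(b)$, with an empty maximum equal to zero. Then $Q^*=V\circ B$. The policy that maximizes $V\circ\hat B$ acts optimally in every state without a misclassified action. By coverage, it meets any other state with probability at most $HC\varepsilon$, and it then loses at most $H$. ∎

## 6 Proof of Hardness

The first three lemmas show that the construction is well defined, separable and covered. The next two show that the experience of an efficient agent can be simulated without $f$. All exponents written $O(1)$ are independent of $H$.

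### 6.1 Properties of the construction

**Lemma 1.** *Fix a key.*

*(a) A dormant menu has no special token.*

*(b) A uniform token is special with a probability $p\in[n^{-9}/16,\ n^{-8}]$ that does not depend on the key. A live menu is within total variation distance $2e^{-n}$ of a uniform menu.*

*(c) There is a quadratic polynomial $F$ with coefficients of size $n^{O(1)}$ such that $F\ge1$ on special tokens and $F\le-1$ on all others.*

*Proof.* (a) For an LWE sample, $v$ is within $q/8$ of a multiple of $q$.

(b) For a uniform token, $Z=-\langle k,z\rangle$ is a sum of $n$ independent uniform variables on the integers in $(-q/2,q/2)$, whatever the signs in $k$. So $p$ does not depend on the key, and the condition $i=j$ gives $p\le n^{-8}$.

The distribution of $Z$ is symmetric and unimodal, with $|Z|\le n(q-1)/2$. Therefore $\Pr[0\le Z<q/2]\ge1/(2n)$. For each such $Z$, the variable $v=Z+y$ is uniform on $q$ consecutive integers that include all of $0,\dots,(q-1)/2$. At least $q/8$ of these lie in $(q/4,q/2)$, so $p\ge n^{-9}/16$. The conditioning in a live menu removes probability $(1-p)^{|A|}+p^{|A|}\le2e^{-n}$.

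(c) Take $F(x)=q^2-(4v-2q)^2-2q^2(i-j)^2$. This is an odd integer, and it is positive exactly when $x$ is special. ∎

Let $p'\le2n^{-8}$ be the probability that a uniformly chosen token of a live menu is special. It does not depend on the key either.

The *skeleton* of an episode omits the tape, the tokens, the names, and the actions taken in entry and menu states. It retains everything else, including bits, flags and switches. Under the uniform policy, the bit of the entry action is a fair coin, and $u$ is an independent Bernoulli($p'$) variable at each live menu. The distribution of the skeleton is therefore independent of the keys and of $f$.

We also need the distribution of the bit along the initial run of plain states. Under the uniform policy, the probability of bit 1 is $1/2$ on entering layer 1. An odd layer maps this probability $\lambda$ to $\lambda/2$, and an even layer maps it to $(1+\lambda)/2$. It thus stays in $[1/4,3/4]$, which gives:

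- **(U)** Given the tape, $\sigma$ and $\omega$, the uniform policy enters each layer $1\le h\le\sigma$ with either bit with probability at least $1/4$.

**Lemma 2.** *In the transition model, the weights (2) are at least $1/6$. Under the uniform policy, conditioned on the keys and on visiting a menu state with a given layer and flag, the switch is independent of the menu and the action taken there.*

*Proof.* We use induction on $h$. If a menu state with word $0$ is not the first of its episode, the previous letter was $*$. The state is then live only if the previous token was special. By (W), (1) and (U),
$$\xi_h\le p'\cdot4Hn^6\alpha_h\le 8\alpha_h/n\le32\beta_h/n\le\beta_h/6 .$$
This proves the first claim.

The layer, flag and word of a menu state are determined before the menus of its round are used. Given the layer and flag, the word is therefore independent of the menu and action. If the flag is 0, then $u=0$ and the switch is a function of the word.

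Suppose that the flag is 1. If $u=1$, a switch occurs exactly when the first letter is 0. If $u=0$, it occurs exactly when the first letter is 1. Live menu states in layer $h$ with first letter 1 have total probability $\beta_h/3$, because that letter appears only at the start of an initial word. Those with first letter 0 have total probability $\beta_h\nu_h(0)+\xi_h=\beta_h/3$. The probability of a switch is thus the same for every menu and action. ∎

The numbers $p$, $p'$, $\beta_h$ and $\xi_h$ can be computed in polynomial time, by convolution and a forward recursion over the layers. Skeletons can therefore be sampled efficiently.

**Lemma 3.** *Every MDP in the support of $\mathcal M_f$ has exactly two blocks per layer, given by the bits of the pairs. It is $(2,\gamma)$-separable and $C$-covered, with $d,1/\gamma,C\le n^{O(1)}$. The features do not depend on $f$, the keys or the names.*

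*Proof.* **Blocks.** Rule (B1) holds by construction. Rule (B2) is immediate for plain and relay states. For menu states it follows from Lemma 1(a) and the conditioning in live menus.

In the last layer, behaviors correspond to bits. Suppose that this holds in layer $h+1$. A pair in layer $h$ leads to a state that offers only bit $\rho_{h+1}$ if its own bit is $\rho_{h+1}$, and both bits otherwise. So the correspondence holds in layer $h$. By (U), both bits occur in each layer.

**Separability.** Let $\psi(x)$ list the monomials of degree at most two in a token. The feature vector has four slots, of which only one is nonzero for each pair.

- For an action of a plain state or an exit, the bit $g$ is determined by the display and the action. Slot one holds $2g-1$.
- For an action $a$ of an entry state, slot two holds the indicator vector of $a$.
- Every other action has bit $\rho_{h_0}\oplus\chi_t(x)$ for a displayed token $x$ from a menu in layer $h_0$ of round $t$. Slot three or four, according to the parity of $t$, holds $(-1)^{\rho_{h_0}}\psi(x)$.

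A layer contains tokens from at most two consecutive rounds. Give slot one the weight 1, slot two the weights $2f(a)-1$, and the remaining slots the coefficients of $F$ for these rounds. The score is at least 1 for bit 1 and at most $-1$ for bit 0. All norms are $n^{O(1)}$, so rescaling and taking $\theta_0=-\theta_1$ gives the claim.

**Coverage.** Condition on the tape, which no policy can affect. We bound the ratio between the probabilities of a state under an arbitrary policy and under the uniform policy. In both models, every allowed word has weight at least $1/(6L)$.

1. Initial states have ratio 1. By (U), other plain states have ratio at most 4 if $\sigma$ is finite, and at most $4/\alpha_\infty\le16$ otherwise.
2. Consider a menu state in layer $h$ with a nonempty word. Any policy reaches it with probability at most $4Hn^6\alpha_h$, by (W) and (1). Its word is also an allowed initial word. So the uniform policy reaches it as the *first* menu state with probability at least $\alpha_h/(24L)$. The ratio is at most $96HLn^6$.
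3. A menu state with an empty word is dormant. The uniform policy reaches it if $\sigma\in\{1,2\}$ has the parity of its layer, the word is $0$, the first menu is dormant and no exit is taken. This has probability at least $\frac1{4Hn^2}\cdot\frac1{6L}\cdot\frac14\cdot\frac12$. The ratio is at most $192HLn^2$.
4. A relay state can be reached only through the menu state that it records. From there, the uniform policy reaches it with probability at least $1/(2|A|)$.

Passing from states to pairs costs another factor $|A|$. Hence $C=192HLn^6|A|^2$ suffices. ∎

### 6.2 Simulating the experience

We isolate the cryptographic argument in a *chain oracle*, which holds the $T$ random keys. A user can open a chain at any round with any flag, and receives a fresh menu for that round and flag. Given a menu $(x_a)$ of round $t$, the user can choose an action $a$ and a bit $w$. If $t<T$, the chain then continues with a fresh menu of round $t+1$ and flag $\chi_t(x_a)\oplus w$. The oracle returns only the menus. The *null oracle* has the same interface and always returns uniform menus.

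**Lemma 4.** *Consider a user with running time $\tau$ that opens at most $m$ chains. Let $\Delta=\mathrm{Adv}((\tau n)^{O(1)})$.*

*(a) The user distinguishes the chain oracle from the null oracle with advantage at most $T\Delta+2mTe^{-n}$.*

*(b) With the chain oracle, the probability that it chooses special tokens in $L$ consecutive rounds of some chain is at most $mT(n^{-8L}+T\Delta)+2mTe^{-n}$.*

*Proof.* In experiment $G_r$, the dormant menus of rounds $1,\dots,r$ are generated as usual and all other menus are uniform. All keys are drawn in every experiment. Then $G_0$ is the null oracle. By Lemma 1(b), $G_T$ is within distance $2mTe^{-n}$ of the chain oracle.

Let $E$ be an event that can be decided efficiently from the user's view and the keys of rounds before $r$. We claim that
$$\big|\Pr_{G_r}[E]-\Pr_{G_{r-1}}[E]\big|\le\Delta. \tag{3}$$
An LWE distinguisher draws those earlier keys itself. With them it can compute every flag up to and including round $r$. It fills the dormant menus of round $r$ with its challenge samples, adding uniform coordinates $i$. All later menus are uniform regardless of their flags, so it never evaluates $\chi_r$. It produces $G_r$ from LWE samples and $G_{r-1}$ from uniform samples. This proves (3), and summing over $r$ proves (a).

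For (b), fix the index of a chain and a round $t\ge L$. For $t-L\le r\le t$, let $E_r$ be the event that the user chooses special tokens in rounds $t-L+1,\dots,r$ of that chain. The event $E_{t-L}$ always holds.

In $G_r$, the key component $j_r$ is independent of the view and of all earlier keys. The token chosen in round $r$ can be special only if its last coordinate equals $j_r$. Together with (3), this gives
$$\Pr_{G_r}[E_r]\le n^{-8}\Pr_{G_r}[E_{r-1}]\le n^{-8}\Pr_{G_{r-1}}[E_{r-1}]+\Delta .$$
Hence $\Pr_{G_t}[E_t]\le n^{-8L}+L\Delta$. Applying (3) to the rounds after $t$ gives $\Pr_{G_T}[E_t]\le n^{-8L}+T\Delta$. A union bound over chains and rounds completes the proof. ∎

From now on, $\eta$ denotes a quantity of the form
$$\eta=(\tau n)^{O(1)}\big(\mathrm{Adv}((\tau n)^{O(1)})+2^{-n}\big).$$
It absorbs the error of sampling rational probabilities with finite precision. Under LWE, it is negligible for polynomial $\tau$.

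**Lemma 5.** *In each model, there is an efficient simulator with access to the chain oracle that uses $f$ only to set the flags with which it opens chains. For an algorithm with running time $\tau$ that takes $m$ samples, the simulated experience and the experience in $\mathcal M_f$ have total variation distance at most*
$$mn^{8-H}+\eta\quad\text{(transitions)},\qquad 2mn^{9-\sqrt H}+\eta\quad\text{(episodes)}.$$

*Proof.* **Names and rewards.** The simulator gives each displayed state a new random name. This is exact unless two samples have the same tape, which has probability at most $m^2 2^{-n}$.

The simulator computes last-layer rewards as if no token of round $T$ were special. In the real MDP this is correct unless the menu of round $T$ is live. By (W) and (1), that event has probability at most
$$n^{6-\lfloor(H-2)/L\rfloor} \tag{4}$$
per sample, under any policy. It remains to produce the displays and actions.

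**Transitions.** To answer a request for layer $h$, the simulator draws a skeleton and considers its state in layer $h$.

- For a plain state, it takes the display and action from the skeleton. It takes the next display from the skeleton too, opening a chain with the skeleton's flag if a menu is needed.
- For an entry state, it draws a uniform $a$ and opens a chain in round 1 with flag $f(a)$.
- Otherwise, let $h_0\le h$ be the layer of the latest menu state, and let $\ell$ and $w$ be its flag and switch. The simulator opens a chain in that round with flag $\ell$, chooses a uniform action, and continues the chain with $w$. It takes the relay actions from the skeleton. These data determine both displays and the action in layer $h$.

The first two cases are exact by construction. In the third case, condition on visiting a menu state in layer $h_0$ with flag $\ell$. By Lemma 2, the switch and the subsequent relay actions are independent of the menu and the action chosen from it. The event that layer $h$ contains this menu state or one of its relays depends only on the switch and the relay actions. Drawing the menu and the action afresh therefore preserves their conditional distribution. The oracle gives the next menu the flag $u\oplus w$, as the MDP does.

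So the displays and actions have exactly the right distribution. With $L=1$, the bound (4) equals $n^{8-H}$.

**Episodes.** The simulator draws $\sigma$ and a uniform $r\in\{0,\dots,L-1\}$. It runs plain states directly and opens a chain with the prescribed flag in layer $\sigma$. It forwards the agent's menu actions to the oracle. At the $(r+1)$-st menu it uses a fair coin for $w$, and at all other menus it uses $w=0$. These switches determine the layers of all menu and relay states.

We couple this with a real episode whose word begins with exactly $r$ stars. The first $r$ switches are zero in both. The next letter is a fair coin that has not yet affected anything the agent saw. Hence $w=u\oplus\ell'$ is a fair coin independent of the past, and we let it agree with the simulator's coin.

If that letter is 0, both episodes stay dormant and have no further switch. If it is 1, the next $L-1$ switches are zero in both. At the final letter 0, the real switch is $u$ and the simulated switch is zero. They differ only if $u=1$. This requires the menu to be live, so the preceding $L-1$ tokens must have been special too. If $u=0$, both episodes stay dormant from then on.

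The displays thus agree until the agent chooses $L$ consecutive special tokens. By Lemma 4(b), this has probability at most $mTn^{-8L}+\eta\le mn^{9-\sqrt H}+\eta$. Finally, $\lfloor(H-2)/L\rfloor\ge\sqrt H-3$, so (4) is at most $n^{9-\sqrt H}$. ∎

### 6.3 Hardness of abstraction

**Theorem 1 (Hardness).** *Let $n\ge200$, and let $H$ be odd with $5\le H\le n$. In each sampling model, and for each balanced $f$, the distribution $\mathcal M_f$ has the following properties.*

*(a) Its MDPs are deterministic, $(2,\gamma)$-separable and $C$-covered. The quantities $|A|$, $d$, $1/\gamma$, $C$ and the length of a state are at most $n^{O(1)}$.*

*(b) With probability $1/2$, the initial state is an entry state. Two actions $a,a'$ of an entry state are in the same block exactly when $f(a)=f(a')$.*

*(c) For any balanced $f'$, an algorithm with running time $\tau$ and $m$ samples distinguishes $\mathcal M_f$ from $\mathcal M_{f'}$ with advantage at most*
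$$2mn^{8-H}+\eta\quad\text{(transitions)},\qquad 4mn^{9-\sqrt H}+\eta\quad\text{(episodes)}.$$

*Proof.* Parts (a) and (b) follow from the construction and Lemma 3. For (c), replace the MDP by the simulator of Lemma 5. Then replace the chain oracle by the null oracle, using Lemma 4(a). The null oracle ignores flags, so the resulting experiment does not depend on $f$. The same replacements for $f'$ lead to the same experiment, and the triangle inequality gives the bounds. ∎

**Corollary 1.** *Assume LWE and fix an odd $H\ge5$. A polynomial-time learner that achieves error at most $1/20$ with probability $3/4$ on these MDPs needs $\Omega(n^{H-8})$ samples in the transition model and $\Omega(n^{\sqrt H-9})$ in the episodic model. In particular, neither model admits such a learner for separable, covered MDPs with running time polynomial in all parameters.*

*Proof.* Take $f(a)=a\bmod2$ and $f'(a)=\lfloor a/2\rfloor\bmod2$. Run the learner, then draw a fresh initial state $s$ and a uniform action $a$. Let $a'$ be $a$ with its lowest binary digit flipped. Accept if $s$ is an entry state and $\hat B(s,a)=\hat B(s,a')$.

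At an entry state, the two actions are always in the same block under $f'$ and never under $f$. If the learner succeeds, the probability that either prediction is wrong is at most $1/10$. So the test accepts with probability at least $\frac34(\frac12-\frac1{10})=0.3$ under $f'$, and at most $\frac34\cdot\frac1{10}+\frac14\cdot\frac12=0.2$ under $f$. Theorem 1(c), with $m+1$ samples, gives the two bounds.

A learner that is polynomial in all parameters would use at most $n^c$ samples, with $c$ independent of $H$. A sufficiently large constant $H$ gives a contradiction. ∎

If LWE is subexponentially hard, meaning that $\mathrm{Adv}(2^{n^\kappa})\le2^{-n^\kappa}$ for some $\kappa\in(0,1)$, the same proof allows $H$ to grow up to $n^{\kappa/2}$. It then gives running time lower bounds of $n^{\Omega(H)}$ and $n^{\Omega(\sqrt H)}$ in the two models.

### 6.4 Hardness of control

By Proposition 1(c), both learners also find near-optimal policies. Our last theorem shows that, in general, this task is subject to the same lower bounds.

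**Theorem 2.** *Assume LWE and fix an odd $H\ge5$. In each model there is a distribution over deterministic, $(8n+2,\gamma)$-separable, $C$-covered MDPs with horizon $H+1$ and all parameters at most $n^{O(1)}$, with the following property. Every polynomial-time learner that uses $o(n^{H-8})$ transitions, or respectively $o(n^{\sqrt H-9})$ episodes, outputs a policy with expected suboptimality at least $1/5-o(1)$.*

*Proof.* **Construction.** Draw another secret $k_0$. Add to the tape a fair bit $\zeta$ and two pairs $x^0,x^1$. The pair $x^\zeta$ is an LWE sample for $k_0$. The other is an independent LWE sample with $(q-1)/2$ added to $y$ modulo $q$.

For either pair, put $v=y-\langle k_0,z\rangle$ and let $J(x)$ be the integer nearest to $2v/q$. Then $|J(x)|\le n+1$ and $|2v-J(x)q|\le q/4+1<q/2$. Moreover, $J(x)$ is even exactly for $x^\zeta$. Let $I(a)\in\{-2n+1,\dots,2n\}$ be congruent to $a$ modulo $4n$, and fix distinct rewards $r_I\in(0,1/20]$.

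Add a layer $-1$. If $\sigma=1$, its state displays $x^0,x^1$. Action $a$ earns 1 if $a\equiv\zeta\pmod2$ and 0 otherwise, and leads to an entry state that displays $x=x^{a\bmod2}$. In that entry state, action $a$ earns $r_{I(a)}$ and has bit 1 exactly when $I(a)=J(x)$. If $\sigma>1$, layer $-1$ contains a dummy state whose actions earn zero and lead to the old initial state. Scale the last-layer rewards by $1/20$.

**Separability.** The block of an entry action is given by its index $I(a)$ and its bit. Together with the plain pairs, this makes at most $8n+2$ blocks in layer 0. The set of blocks offered by an entry state determines $J(x)$ and is determined by it. So the blocks of layer $-1$ are the values of $J$ and one dummy block.

The quadratic polynomial $D_I(x)=q^2-4(2v-Iq)^2$ takes odd values and is positive exactly when $I=J(x)$. In layer $-1$, use the monomials of the selected pair as features and score block $I$ by $D_I$. In layer 0, place the monomials in a slot indexed by $I(a)$. Score block $(I,b)$ by $(2b-1)D_I$ on slot $I$ and by zero elsewhere. Dummy and plain pairs use separate coordinates. In every case, the true block scores at least 1 and the others score at most 0.

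**Coverage and simulation.** Given the tape, a uniform entry action now has bit 1 with probability exactly $1/(4n)$. This costs a factor $n$ in the coverage bound for menu states of layer 1, and entry states have ratio at most 2. We define (2) using the new value of $\beta_1$. Lemma 2 still holds, since $\xi_1=0$ and (U) is unchanged for $\sigma>1$. The simulator of Lemma 5 now draws $k_0$, generates the first two layers itself, and uses $J(x)$ only to set an opening flag.

**Hardness.** After learning, give the output policy a fresh initial state with $\sigma=1$, and test whether its action has parity $\zeta$. By Lemmas 5 and 4(a), passing to the simulator with the null oracle changes the probability of success by $o(1)$. In this experiment $J$ is never needed. By LWE, we can thus replace all samples for $k_0$ by uniform pairs at negligible cost. The test state is now independent of its $\zeta$, so the probability of success is $1/2$.

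Given $\sigma=1$, the learned policy therefore has expected return at most $1/2+1/10+o(1)$, while the optimal return is at least 1. Since $\Pr[\sigma=1]=1/2$, the theorem follows. ∎

## 7 Discussion

Theorem 1 places no restriction on how the learner works. Class balancing, calibration, confidence thresholds and joint training of all layers may help on particular tasks, but under LWE none of them gives a polynomial guarantee on separable, covered MDPs.

The theorem also limits the transfer method of [2], which needs an option for reaching each abstract state. Apply part (c) with $f'=1-f$, using a number of samples that makes the advantage $o(1)$. For one of the two functions, an efficiently learned option moves from an entry state to the abstract state with bit 1 with probability at most $1/2+o(1)$.

Several questions remain open.

- In the episodic model, our exponents $\Omega(\sqrt H)$ and $O(H)$ do not match.
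- The construction uses polynomially many actions. We do not know whether a constant number suffices.
- We do not allow resets to previously visited states. Resets make our instances easy, because each tape generates only polynomially many states.
- In Theorem 2, the rewarded actions form a union of many linear blocks. We have not shown that control is hard with only two blocks per layer.

## 8 Conclusion

We proved that the exponential cost observed in partition iteration belongs to the problem of learning MDP homomorphisms itself, assuming LWE. It appears with deterministic transitions, full coverage and two linearly separable blocks per time step. From independent transitions, the sample complexity of efficient learning is $n^{\Theta(H)}$, although $n^{O(1)}$ samples suffice statistically. No polynomial-time learner exists even when the agent plays whole episodes with actions of its choice.
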